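# Instance-Optimal Sampling for Relative Approximation of Top-K Frequent Itemsets in Sparse Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Known sample size bounds for top-K frequent itemsets can be far above what a given dataset needs. We measure a sampling algorithm against a competitor that knows the dataset in advance, but must remain correct if that knowledge is false. We study relative ε-approximation with failure probability δ, for ε ≤ 1/20 and δ ≤ 1/10. We call a dataset *sparse* if its transactions have at most Δ items and its K-th largest frequency lies in (0, 1/2].

We give an algorithm whose only parameters are K, ε and δ. On every sparse dataset, with probability at least 1 − δ, its sample size is within a factor

$$O\Big(1+\sqrt{\Delta/\ln(1/\delta)}+\epsilon\Delta/\ln(1/\delta)\Big)$$

of the competitor's. This factor does not depend on the number of items, on K or on the supports, and there is no additive term. For ε ≤ 1/100 and the worst K, no algorithm improves it by more than a constant.

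For bounded Δ the algorithm is therefore instance-optimal. In that case we also give a formula that determines the optimal sample size, up to a constant factor, from the list of itemset frequencies.

## 1 Introduction

A retailer who wants to know which products sell together starts by finding the itemsets that occur in many baskets. Such datasets typically have a huge catalogue, short transactions and small frequencies. We ask how many transactions of one particular dataset must be read before its most frequent itemsets can be reported with confidence.

### 1.1 Top-K frequent itemsets mining

In the top-K problem the user fixes the size of the output, and the data determine the support threshold θ. When θ is small, an absolute error tolerance says little, so we work with relative errors.

### 1.2 Sampling for Top-K frequent itemsets mining

Santosh Ravi Kiran P [19] compared several sample size bounds with the smallest sample that actually works, and called the ratio the *competitive-factor*. In those experiments the bounds were loose by an order of magnitude or more, even when given extra statistics of the dataset. An iterative heuristic, ItopK, was usually within a factor of two, but came with no guarantee.

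Two questions remain. Which statistics of a dataset determine the sample size it needs? Can an algorithm with guaranteed output stay close to that size on every dataset?

Worst-case bounds do not answer them. Take K = 1 and a single item of frequency θ. The bounds of [3, 20] exceed the optimum by a factor of order ln(1/θ)/ln(1/δ), which is unbounded. Yet that logarithm is really needed when there are 1/θ equally frequent items.

### 1.3 Our Contributions

All results concern relative approximation on sparse datasets, in the parameter ranges given in the abstract.

- We give an algorithm whose competitive-factor is bounded in terms of Δ, ε and δ alone (Theorem 1). The guarantee holds against every correct algorithm, and also against the one-shot benchmark of [19].
- We show that the list of frequencies determines both benchmarks up to a factor O(1 + Δ/ln(1/δ)) (Theorem 2).
- For ε ≤ 1/100 and the worst K, we prove a lower bound that matches all three terms of the competitive-factor (Theorem 3).

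The main idea is that, however many itemsets there are, all but $2^{O(\Delta)}$ of them can be handled by a union bound at a cost which *every* correct algorithm must pay. Only the remaining core needs an analysis of correlations.

**Organization** Section 2 defines the problem. Section 3 defines the benchmarks and states the theorems. Section 4 bounds the size of an accurate sample in terms of the benchmarks. Section 5 presents the algorithm, and Section 6 shows that its factor is tight. Section 7 discusses related work and Section 8 concludes.

## 2 Problem Formulation

Throughout, $0<\epsilon\le 1/20$ and $0<\delta\le 1/10$. The letters c and C denote positive absolute constants, which may change from line to line.

| Term | Notation |
|---|---|
| Frequency of x in dataset D, in sample S | $f(x)$, $f_S(x)$ |
| K-th largest frequency in D | $\theta$ |
| Confidence level | $\lambda=\ln(1/\delta)$ |
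| Frequency raised to the threshold | $\bar f(x)=\max\{f(x),\theta\}$ |
| Margin of x | $b(x)=(1+\epsilon)\bar f(x)-f(x)$ |
| Rate of x, for $f(x)>0$ | $J(x)=b(x)\ln(1+b(x)/f(x))$ |
| Longest itemset that we need | $\ell=\lfloor\log_2(K+1)\rfloor+1$ |

Table 1: Summary of Notations

Note that $b(x)\ge\epsilon\bar f(x)\ge\epsilon\theta$, and hence $J(x)\ge\epsilon^2\theta/2$.

### 2.1 Top-K Frequent Itemsets

A dataset D is a probability distribution on transactions, which are subsets of a finite item set I. A sample consists of independent draws from D. Itemsets are non-empty subsets of I. We consider only datasets with θ > 0. A dataset is *Δ-sparse* if its transactions have at most Δ items and θ ≤ 1/2.

Order itemsets by decreasing frequency, breaking ties by increasing length and then lexicographically. The first K form the *top-K family* W, which is closed under non-empty subsets. Its *negative border* NB(W) consists of the minimal itemsets outside W [23].

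Every member of W ∪ NB(W) is a singleton or a member of W with one item added. Its length is at most ℓ, because a member of W of length r has $2^r-1\le K$ non-empty subsets. The same definitions apply to a sample.

### 2.2 Relative ε-approximation to Top-K frequent itemsets

**Definition 1** (following [18, 19]). An *answer* is a family W of at least K itemsets with estimates $\hat f$. It is *valid* for D if

- C1: $f(x)\ge(1-\epsilon)\theta$ for all $x\in W$;
- C2: $f(y)<(1+\epsilon)\theta$ for all $y\notin W$;
- C3: $|\hat f(x)-f(x)|\le\epsilon f(x)$ for all $x\in W$.

**Lemma 1.** Let W be closed under non-empty subsets, with |W| = K and $\hat\theta=\min_W\hat f>0$. The answer is valid if

- V1: $|f(x)-\hat f(x)|\le\epsilon\hat f(x)/4$ for all $x\in W$;
- V2: $f(y)\le(1+\epsilon/4)\hat\theta$ for all $y\in NB(W)$.

*Proof.* All members of W have frequency at least $(1-\epsilon/4)\hat\theta$. All itemsets outside W, and at least one inside, have frequency at most $(1+\epsilon/4)\hat\theta$. So θ lies between these two numbers, whose ratio is below 1 + ε. This gives C1 and C2, and V1 gives C3. ∎

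### 2.3 Facts used in the analysis

We use the Chernoff, Bernstein, Fano, Gaussian Poincaré and Donsker–Varadhan inequalities in their standard forms [1], together with three further facts.

**Fact 1.** For a sample of size s, $f(x)>0$ and $0<\gamma\le1$,

$$\Pr\big(|f_S(x)-f(x)|>\gamma b(x)\big)\le 2e^{-\gamma^2sJ(x)/2}.$$

Indeed, with $y=\gamma b(x)/f(x)$, both Chernoff exponents are at least $sf(x)\,y\ln(1+y)/2$. Concavity gives $\ln(1+y)\ge\gamma\ln(1+b(x)/f(x))$.

**Fact 2** ([16], Theorem 1.1). Take finitely many centred functions g with $|g|\le B$ and variance at most $\sigma^2$. Let $Z=\max_g\sum_{i\le s}g(\tau_i)$ for independent draws $\tau_i$. For y > 0,

$$\Pr(Z\ge EZ+y)\le\exp\big(-y^2/(2s\sigma^2+4B\,EZ+3By)\big).$$

**Fact 3.** (a) If $E_D\phi=0$ and $|\phi|\le1/2$, then $KL(D\,\|\,(1+\phi)D)\le E_D\phi^2$.

(b) If a test accepts a law P with probability at least 2/5 and a law P′ with probability at most δ, then $KL(P\|P')\ge 0.4\lambda-0.68\ge\lambda/10$.

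Part (a) follows from $-\ln(1+y)\le-y+y^2$ for $y\ge-1/2$. Part (b) follows from data processing.

## 3 Optimal Sample Size

### 3.1 Performance Metric

A *miner* is a randomized algorithm that draws transactions one at a time. On every dataset it must halt almost surely and return a valid answer with probability at least 1 − δ. Its *cost* on D is the median number of transactions drawn. We use two benchmarks.

- $OPT(D)$ is the least cost on D of any miner. The miner may be designed for D, with any statistics of D built in. A median is at most twice the mean, so our upper bounds also hold against expected cost.
- $S_{opt}(D)$ is the least s such that, for every sample size at least s, the sample's top-K family with its sample frequencies is valid with probability at least 1 − δ. This formalizes the one-shot benchmark of [19].

### 3.2 Main Results

Put

$$u=\min\{\Delta,\ \ln(2K\Delta)\},\qquad v=\min\{\Delta,\ \ln(2K)\ln(2\Delta)\},\qquad \rho=1+\sqrt{\frac u\lambda}+\frac{\epsilon v}{\lambda}.$$

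**Theorem 1.** The algorithm ConfirmTopK of Section 5 is a miner. On every Δ-sparse dataset D, with probability at least 1 − δ, it draws at most

$$C\rho\,\min\{OPT(D),\,S_{opt}(D)\}$$

transactions.

List the rates of all itemsets of positive frequency as $J_1\le J_2\le\cdots$, and put

$$\Psi(D)=\max_j\frac{\ln(j/\delta)}{J_j}.$$

**Theorem 2.** For every Δ-sparse D, both $OPT(D)$ and $S_{opt}(D)$ lie between $c\,\Psi(D)/(1+\Delta/\lambda)$ and $C\,\Psi(D)$.

**Theorem 3.** Let ε ≤ 1/100 and |I| = Δ ≥ 2.

(a) For every $K<2^\Delta$, every miner has cost at least $c(1+\sqrt{u/\lambda})\,OPT(D)$ on some Δ-sparse D.

(b) For $K=2^{\lfloor\Delta/2\rfloor}-1$, every miner has cost at least $c(1+\sqrt{\Delta/\lambda}+\epsilon\Delta/\lambda)\,OPT(D)$ on some Δ-sparse D.

Thus ρ is optimal for the worst K. It is also optimal for every $K<2^\Delta$ once $\epsilon\le\min\{1/100,\sqrt{u\lambda}/v\}$.

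### 3.3 Checking a dataset

Both benchmarks are bounded below by one quantity. From here to the end of Section 4, D is Δ-sparse.

**Definition 2.** A distribution Q is *far* from D if it has the same support and $f_Q(x)\ge(1+5\epsilon)\bar f(x)$ for some itemset x. A *checker* is a test that accepts D with probability at least 2/5, and accepts each far Q with probability at most δ. Let T be the least sample size of a checker.

The inequality in this definition holds whenever $f_Q(x)\ge f(x)+5b(x)$.

**Lemma 2.** (a) $T\le OPT(D)$. (b) $T\le5S_{opt}(D)$. (c) $T\ge\lambda/(500\epsilon^2\theta)$.

*Proof.* (a) Suppose an answer is valid for both D and Q, and put $\varphi=(1+\epsilon)/(1-\epsilon)$. By C3, $f_Q(x)\le\varphi f(x)$ for $x\in W$. Since |W| ≥ K, some $z\in W$ has $f(z)\le\theta$. For $y\notin W$, conditions C1 and C2 for Q give $f_Q(y)<\varphi f_Q(z)\le\varphi^2\theta$. As $\varphi^2<1+5\epsilon$, Q is not far.

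Now run an optimal miner on OPT(D) transactions, and accept if it halts with an answer valid for D. It accepts D with probability at least 1/2 − δ. On a far Q it accepts only when the miner errs.

The inequality $\varphi^2<1+5\epsilon$ is strict and acceptance probabilities are continuous in Q. So the argument also covers miners that are required to be correct only on datasets with rational weights.

(b) If the sample's own answer is valid, then

$$f_S(x)\le(1+\epsilon)\bar f(x)\quad\text{for all }x.\tag{1}$$

For $x\in W$ this follows from C3. For $x\notin W$ use $f_S(x)\le f_S(z)$, with z as in (a).

Take x with $f(x)=\theta$ and let $s=\lfloor\lambda/(32\epsilon^2\theta)\rfloor$. Since $\epsilon\theta s\ge1$, there is an integer k with $(1+\epsilon)\theta s<k\le(1+2\epsilon)\theta s$. Zubkov and Serov [24] prove, for $s\theta<k<s$, that

$$\Pr(\mathrm{Bin}(s,\theta)\ge k)\ge\Pr\big(\mathcal N\ge\sqrt{2s\,\mathrm{kl}(k/s,\theta)}\big),$$

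where $\mathcal N$ is standard normal and kl is the binary relative entropy. Here $\mathrm{kl}(k/s,\theta)\le(2\epsilon\theta)^2/(\theta(1-\theta))\le8\epsilon^2\theta$. So (1) fails with probability at least $\Pr(\mathcal N\ge\sqrt{\lambda/2})$. This exceeds δ, by the bound $\Pr(\mathcal N\ge y)\ge ye^{-y^2/2}/((1+y^2)\sqrt{2\pi})$ and $\lambda\ge\ln10$. Hence $S_{opt}\ge\lambda/(32\epsilon^2\theta)$.

The test that accepts when (1) holds, on $5S_{opt}$ transactions, accepts D with probability at least 1 − δ. By Chernoff's bound it accepts a far Q with probability at most $\exp(-6.4\cdot5S_{opt}\epsilon^2\theta)\le\delta$.

(c) Take x with $f(x)=\theta$, and let $\phi(\tau)=5\epsilon(\mathbf 1[x\subseteq\tau]-\theta)/(1-\theta)$. Then $|\phi|\le1/2$, the distribution $(1+\phi)D$ is far, and $E\phi^2\le50\epsilon^2\theta$. Fact 3 gives $\lambda/10\le50T\epsilon^2\theta$. ∎

## 4 Bounds on the Sample Size

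Call x *well estimated* in S if $|f_S(x)-f(x)|\le b(x)/128$. Call S *accurate* if $|f_S(x)-f(x)|\le b(x)/64$ for every itemset of length at most ℓ. We show that $O(\rho T)$ transactions give an accurate sample.

### 4.1 Bound for the tail

Let $\mathcal F$ be a family of itemsets of positive frequency. It has *overlap* at most κ if no transaction of D contains more than κ of its members. Sort $\mathcal F$ by increasing rate. The members of rank below $10^8\kappa^2$ form its *core*, and the others form its *tail*.

**Lemma 3.** If the member of rank j lies in the tail and has rate $J_j$, then $\ln j\le3200\,TJ_j$.

*Proof.* We find many itemsets with disjoint sets of supporting transactions. We then show that a small checker cannot notice when one of these sets is inflated.

*Disjoint regions.* The frequencies in $\mathcal F$ sum to at most κ. So at least j/2 of the first j members have frequency at most 1/2. Keep each of these independently with probability 1/(4κ). For a kept y, let $R_y$ be the set of transactions that contain y and no other kept itemset.

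Given that y is kept, the expected value of $f(y)-D(R_y)$ is at most $f(y)/4$. Hence $D(R_y)\ge f(y)/2$ with probability at least 1/2. Some outcome therefore gives N itemsets y with disjoint regions $R_y$ of mass $p_y\ge f(y)/2$, where

$$N\ge j/(16\kappa)\ge\sqrt j\ge10^4.$$

*Alternatives.* For each such y put

$$Q_y=(1-\alpha_y)D+\alpha_yD(\cdot\mid R_y),\qquad \alpha_y=\frac{(1+5\epsilon)\bar f(y)-f(y)}{1-f(y)}.$$

As $\bar f(y)\le1/2$, we have $0<\alpha_y<1$ and $\alpha_y\le10b(y)$. The frequency of y in $Q_y$ is $(1+5\epsilon)\bar f(y)$, so $Q_y$ is far.

Let $d=dQ_y/dD$. Since $E_D\ln d\le0$,

$$KL(Q_y\|D)=(1-\alpha_y)E_D\ln d+\alpha_y\ln\Big(1-\alpha_y+\frac{\alpha_y}{p_y}\Big)\le\alpha_y\ln\Big(1+\frac{\alpha_y}{p_y}\Big)\le200J_j .$$

*Truncated second moment.* Let $L_y$ be the likelihood ratio of $Q_y^{\otimes T}$ to $D^{\otimes T}$. Put $L'_y=\min\{L_y,\sqrt N\}$ and $\zeta=\max_yQ_y^{\otimes T}(L_y>\sqrt N)$. Under $Q_y^{\otimes T}$, the negative part of $\ln L_y$ has mean at most 1. Markov's inequality therefore gives

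$$\zeta\le 2(200TJ_j+1)/\ln N.\tag{2}$$

All remaining expectations are under D. We have $EL'_y\ge1-\zeta$ and $E(L'_y)^2\le\sqrt N$.

Each $L'_y$ is a nondecreasing function of the number $n_y$ of sampled transactions in $R_y$. For $y'\ne y$, the count $n_{y'}$ given $n_y$ is binomial with $T-n_y$ trials. So $E[L'_{y'}\mid n_y]$ is nonincreasing in $n_y$, and $\mathrm{Cov}(L'_y,L'_{y'})\le0$. The average $\bar L$ of the $L'_y$ thus has variance at most $N^{-1/2}$.

Let $\psi\in[0,1]$ be the acceptance probability of an optimal checker, as a function of its sample. Then

$$\tfrac1{10}\ge E\psi\bar L\ge E\psi\,E\bar L-N^{-1/4}\ge\tfrac25(1-\zeta)-\tfrac1{10}.$$

Hence ζ ≥ 1/2. Since ln N > 8, inequality (2) gives $200TJ_j\ge(\ln N)/8\ge(\ln j)/16$. ∎

By Lemma 2(c), every rate also satisfies $\lambda\le1000\,TJ(x)$. So on the tail $TJ_j\ge c\ln(j/\delta)$. Summing Fact 1 over the tail gives the following.

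**Corollary 1.** If $s\ge CT$, then with probability at least 1 − δ/40 every member of the tail is well estimated.

### 4.2 Bound for the core

Now let $\mathcal F$ be any family of m itemsets, and put

$$g_x(\tau)=\frac{\mathbf 1[x\subseteq\tau]-f(x)}{b(x)},\qquad B=\frac1{\epsilon\theta},\qquad\sigma^2=\frac1{\epsilon^2\theta}.$$

In the inner product of $L^2(D)$, each $g_x$ is centred, with $|g_x|\le B$ and $\|g_x\|\le\sigma$. Let ξ be a standard Gaussian vector in the span of the $g_x$. Put $G_x=\langle\xi,g_x\rangle$ and $w=E\max_xG_x$.

Write $\rho_m=1+\sqrt{\ln m/\lambda}+\epsilon\ln m/\lambda$. Lemma 2(c) gives

$$\lambda\sigma^2\le500T,\qquad B\ln m\le500\rho_mT.\tag{3}$$

The next two lemmas place w between the sampling error and T.

**Lemma 4.** $E\max_x\sum_{i\le s}g_x(\tau_i)\le2w\sqrt s+8B\ln m$.

*Proof.* Rescale so that B = 1, and let $X=(g_x(\tau))_x$. Put $\beta=1/8$, $\Phi(z)=\beta^{-1}\ln\sum_xe^{\beta z_x}$ and $p(z)=\nabla\Phi(z)$. Define

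$$q(z)=\tfrac12E\,\nabla^2\Phi(z)[X,X]=\tfrac\beta4\sum_{x,y}p_x(z)p_y(z)\,E(X_x-X_y)^2.$$

A shift of z with sup norm at most 1 multiplies each $p_xp_y$ by at most $e^{4\beta}$. Taylor's formula therefore gives $E\Phi(z+X)-\Phi(z)\le e^{1/2}q(z)$.

The vector G has the covariance of X, so $\frac d{dt}E\Phi(z+\sqrt tG)=Eq(z+\sqrt tG)$. Two applications of Jensen's inequality give

$$E\,\frac{p_x(z+\sqrt tG)\,p_y(z+\sqrt tG)}{p_x(z)\,p_y(z)}\ge\exp\Big(-2\ln\sum_kp_k(z)\,Ee^{\beta\sqrt tG_k}\Big)\ge e^{-\beta^2t}.$$

Integrating over $0\le t\le4$ yields $E\Phi(z+2G)-\Phi(z)\ge4e^{-1/16}q(z)$. Thus $E\Phi(z+X)\le E\Phi(z+2G)$ for every z.

Replace the s summands by independent copies of 2G, one at a time. The claim follows from $\max z\le\Phi(z)\le\max z+8\ln m$. ∎

**Lemma 5.** $w^2\le C\rho_mT$.

*Proof.* By (3) we may assume $w\ge\sigma$ and $w^2\ge160B\ln m$. In particular m ≥ 2.

*Perturbations.* Let $\beta=2\ln m/w$. Given ξ, choose $A\in\mathcal F$ with probabilities $p_x(\xi)\propto e^{\beta G_x}$. Put $\nu_x=\Pr(A=x)$ and $h_x=E[\xi\mid A=x]$. Each $h_x$ is a centred function of the transaction, and we need three properties of these functions.

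First, Gaussian integration by parts gives $\nu_xh_x=\beta E[p_x(g_x-\sum_yp_yg_y)]$. Therefore $|h_x|\le2\beta B$.

Second, Jensen's inequality gives $\sum_x\nu_xe^{\langle h_x,\phi\rangle}\le e^{\|\phi\|^2/2}$ for every φ. Let π be any distribution on $\mathcal F$. Donsker–Varadhan with $\phi=\sum_x\pi_xh_x$ yields

$$\Big\|\sum_x\pi_xh_x\Big\|^2\le2KL(\pi\|\nu),\qquad\text{and in particular}\qquad\|h_x\|^2\le2\ln(1/\nu_x).\tag{4}$$

Third, let $Y=\langle h_A,g_A\rangle=E[G_A\mid A]$. Then $EY\ge w-(\ln m)/\beta=w/2$. By Jensen's and Poincaré's inequalities,

$$EY_+^2\le E(\max_xG_x)^2\le w^2+\sigma^2\le2w^2.$$

For $\mathcal G=\{x:\langle h_x,g_x\rangle\ge w/4\}$, Cauchy–Schwarz gives $w/2\le w/4+\sqrt{2w^2\nu(\mathcal G)}$. Hence $\nu(\mathcal G)\ge1/32$.

Put $t=20/w$. Then $|th_x|\le80B\ln m/w^2\le1/2$. For $x\in\mathcal G$, the distribution $Q_x=(1+th_x)D$ satisfies $E_{Q_x}g_x\ge5$, so it is far.

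Let μ be ν conditioned on $\mathcal G$, and let $\bar Q=\sum_x\mu_xQ_x^{\otimes T}$. Fact 3(b) gives $KL(D^{\otimes T}\|\bar Q)\ge\lambda/10$.

*Bounding the divergence.* Put $r=Tt^2=400T/w^2$. If r > 1/2 we are done, so assume r ≤ 1/2.

Draw $\tau_1,\tau_2,\dots$ from D. For j < T let $L_{j,x}=\prod_{i\le j}(1+th_x(\tau_i))$ and $\pi_j(x)\propto\mu_xL_{j,x}$. Under $\bar Q$, the law of the next transaction given the first j is $(1+t\sum_x\pi_j(x)h_x)D$. The chain rule, Fact 3(a) and (4) give

$$KL(D^{\otimes T}\|\bar Q)\le2t^2\sum_{j<T}\big(E\,KL(\pi_j\|\mu)+\ln32\big).\tag{5}$$

By Jensen's inequality,

$$KL(\pi_j\|\mu)\le\ln\sum_x\frac{\pi_j(x)^2}{\mu_x}\le\ln\sum_x\mu_xL_{j,x}^2-2\sum_x\mu_x\ln L_{j,x}.$$

By (4) and Fact 3(a),

$$EL_{j,x}^2=(1+t^2\|h_x\|^2)^j\le\nu_x^{-2jt^2},\qquad -E\ln L_{j,x}\le2jt^2\ln(1/\nu_x).$$

Moreover $2jt^2\le1$ and $\sum_x\mu_x/\nu_x\le32m$. Concavity then gives $E\,KL(\pi_j\|\mu)\le6jt^2\ln(32m)$. Substituting in (5),

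$$\lambda/10\le6r^2\ln(32m)+7r.$$

So either $r\ge\lambda/140\ge1/70$, or $r^2\ge\lambda/(120\ln(32m))$. In both cases $w^2=400T/r\le C\rho_mT$. ∎

**Corollary 2.** If $s\ge C\rho_mT$, then with probability at least 1 − δ/40 all m itemsets are well estimated.

*Proof.* Let $Z=\max_x\sum_{i\le s}g_x(\tau_i)$. Lemmas 4 and 5 with (3) give $EZ\le s/256$. Since $B\le\sigma^2$, Fact 2 and (3) give $\Pr(Z>s/128)\le e^{-cs/\sigma^2}\le\delta/80$. The functions $-g_x$ have the same value of w, so the same bound holds for them. ∎

### 4.3 Bound based on Negative Border

**Proposition 1.** A sample of size $s\ge C\rho T$ is accurate with probability at least 1 − δ/10.

*Proof.* Itemsets of frequency zero never occur in the sample, so we ignore them.

Let F be the top-K family of D, and let $\mathcal R=F\cup NB(F)$. Its overlap is at most $\min\{2^\Delta,(K+1)\Delta\}\le e^u$. So its core has size m with $\ln m\le Cu$. Since $u\le Cv$, we have $\rho_m\le C\rho$. By Corollaries 1 and 2, all of $\mathcal R$ is well estimated with probability at least 1 − δ/20.

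Let $\mathcal U$ be the family of all itemsets of length at most ℓ. Its overlap is at most $\min\{2^\Delta,(\Delta+1)^\ell\}\le e^{Cv}$. By Corollary 1, its tail is well estimated with probability at least 1 − δ/40.

There remain at most $e^{Cv}$ itemsets y that lie in the core of $\mathcal U$ but not in $\mathcal R$. For each of them fix $z\in NB(F)$ with $z\subseteq y$. Then $f(y)\le f(z)\le\theta$, so $b(z)\le b(y)$. A transaction contains z but not y with probability $f(z)-f(y)\le b(y)$.

By Bernstein's inequality, the sample frequency of this event is within $b(y)/128$ of its mean, except with probability $2e^{-cs\epsilon\theta}$. By Lemma 2(c), the assumption on s gives $s\epsilon\theta\ge C(v+\lambda)$ for as large a constant as we wish. So these exceptions have total probability at most δ/40. Adding this deviation to that of z gives $|f_S(y)-f(y)|\le b(y)/64$. ∎

## 5 The ConfirmTopK Algorithm

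### 5.1 Overview

The algorithm grows one sample by doubling. When the K-th largest count reaches a quota, it proposes the sample's top-K family and tests it on fresh transactions. A failed attempt doubles the quota. A wrong proposal has a single fixed witness, so the test needs no union bound over itemsets.

**Algorithm 1: ConfirmTopK(K, ε, δ)**

1. Set the quota H to $H_0=130\ln(2/\delta)/\epsilon^2$, and start with an empty sample S.
2. For $s=1,2,4,\dots$:
   1. Extend S to s transactions. Let W be its top-K family, $\hat f=f_S$ and $\hat\theta=\min_W\hat f$.
   2. If $s\hat\theta<H$, go to the next s.
   3. Draw a fresh sample S′ of size s. Return $(W,\hat f)$ if both of the following hold:
      - $|f_{S'}(x)-\hat f(x)|\le\epsilon\hat f(x)/8$ for all $x\in W$;
      - $f_{S'}(y)\le(1+\epsilon/8)\hat\theta$ for all $y\in NB(W)$.
   4. Otherwise double H.

One pass over a sample counts all one-item extensions of a given itemset. With best-first search, a round therefore takes O(K) passes and polynomial time.

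### 5.2 Evaluation of the ConfirmTopK Algorithm

**Lemma 6.** If S and S′ are accurate, the test in step 2.3 passes. If S is accurate, its answer is valid.

*Proof.* Let γ = 1/64, and view the margin b as a function of the frequency p. The maps $p\mapsto p\pm\gamma b(p)$ are increasing. Both top-K families consist of itemsets of length at most ℓ. Hence $|\hat\theta-\theta|\le\gamma\epsilon\theta$.

Let $x\in W\cup NB(W)$. If $f(x)\ge\theta$, then $b(x)=\epsilon f(x)\le2\epsilon f_S(x)$.

If $f(x)<\theta$ and $x\in W$, put $d=\theta-f(x)$. From $f_S(x)\ge\hat\theta$ we get $d\le\gamma\epsilon\theta+\gamma(\epsilon\theta+d)$. So $d\le\epsilon\theta$, and $b(x)\le2\epsilon\theta\le4\epsilon f_S(x)$.

In both cases $|f_{S'}(x)-f_S(x)|\le2\gamma b(x)\le\epsilon f_S(x)/8$. This settles all of W. It also settles the border itemsets with $f(x)\ge\theta$, since they have $f_S(x)\le\hat\theta$.

A border itemset with $f(x)<\theta$ has $f_{S'}(x)\le(1+\gamma\epsilon)\theta\le(1+\epsilon/8)\hat\theta$. So the test passes.

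Finally, the same argument applies with f in place of $f_{S'}$. It gives V1 and V2, so the answer is valid by Lemma 1. ∎

**Lemma 7.** ConfirmTopK is a miner.

*Proof.* Condition on the history before an attempt, and suppose that its proposal is invalid. By Lemma 1 some itemset violates V1 or V2. Fix one such itemset. Let p be its reference value, which is $\hat f(x)$ or $\hat\theta$, so that $sp\ge H$.

The true frequency of this itemset lies beyond $p(1\pm\epsilon/4)$. The test passes only if its frequency in S′ does not lie beyond $p(1\pm\epsilon/8)$, on the same side. By monotonicity and Chernoff's bounds, this has probability at most $e^{-\epsilon^2H/130}$. Summing over attempts bounds the error by $\sum_{i\ge0}(\delta/2)^{2^i}\le\delta$.

Since θ > 0, the quota is almost surely reached again after every failed attempt. By the law of large numbers, S is eventually accurate, and S′ is accurate with probability tending to 1. By Lemma 6 the algorithm halts almost surely. ∎

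**Lemma 8.** Suppose $\theta s_0\ge H_0$, and that samples of every size at least $s_0$ are accurate with probability at least 1 − δ/10. Then $S_{opt}\le\lceil s_0\rceil$, and ConfirmTopK draws at most $24s_0$ transactions with probability at least 1 − δ/2.

*Proof.* The first claim follows from Lemma 6.

Let $s^*$ be the least power of 2 that is at least $s_0$. With probability at least 1 − δ/2, the sample S is accurate at sizes $s^*$, $2s^*$ and $4s^*$, and so are any fresh samples of the last two sizes.

At size $s^*$ the K-th largest count is then at most $1.1\theta s^*$. Counts only grow, so every attempt up to that round had a quota of at most this value. After that round, therefore, $H\le2.2\theta s^*$.

If an attempt is made at size $2s^*$, it passes. Otherwise the K-th largest count at size $4s^*$ is at least $3.6\theta s^*>H$, so an attempt is made there and passes. At most $12s^*\le24s_0$ transactions are drawn in total. ∎

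**Proof of Theorem 1.** Apply Lemma 8 with $s_0=C\rho T$. Its hypotheses hold by Proposition 1 and Lemma 2(c). Then use Lemma 2(a), Lemma 2(b) and Lemma 7. ∎

**Proof of Theorem 2.** The family of all itemsets has overlap at most $2^\Delta$. On its tail, $\ln(j/\delta)\le CTJ_j$ by Section 4.1. On its core, $\ln(j/\delta)\le C(\Delta+\lambda)$ and $\lambda\le1000TJ_j$. Hence $\Psi\le C(1+\Delta/\lambda)T$, and Lemma 2 gives the lower bounds.

For $s\ge C\Psi$, Fact 1 bounds the probability of an inaccurate sample by $\sum_j2(\delta/j)^4\le\delta/10$. An itemset of frequency θ has rate at most $\epsilon^2\theta$, so $\Psi\ge\lambda/(\epsilon^2\theta)$. Lemma 8 with $s_0=C\Psi$ gives the upper bounds. ∎

## 6 Tightness Evaluation

We now prove Theorem 3. Every miner has cost at least OPT(D), so a term needs proof only when it exceeds a large constant. In particular we may take the parameter N below to be large.

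In each construction, a miner of cost at most s on every member of the family returns a valid answer within s draws with probability at least 2/5.

### 6.1 The square-root term

Let N be even. Two random N/2-subsets of [N] share more than 3N/8 elements with probability at most $e^{-N/16}$, by Hoeffding's bound. A greedy choice therefore gives a code $\mathcal Z$ of $\lceil e^{N/16}\rceil$ such subsets, with pairwise intersections at most 3N/8.

We choose transactions $\tau_1,\dots,\tau_N$ and itemsets $x_z$ for $z\in\mathcal Z$, so that $x_z\subseteq\tau_j$ exactly when $j\in z$. There are two ways to do this.

1. Let N be the largest even integer at most $16\ln\Delta$. Give each z its own item, let $x_z$ be that singleton, and let $\tau_j$ consist of the items of all z that contain j.
2. Let N be the largest even integer at most $\log_2(K+1)$. Identify [N] with a subset of I, and put $\tau_j=[N]\setminus\{j\}$ and $x_z=[N]\setminus z$.

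Use the way with the larger N. Then $N\ge cu$ when u is large, and we may assume $N\ge\lambda$.

Put α = 20ε. The dataset $D_z$ gives weight 1/2 to the empty transaction and weight 1/4 to I. It gives $\tau_j$ weight $(1+\alpha)/(4N)$ if $j\in z$, and $(1-\alpha)/(4N)$ otherwise.

All frequencies lie in [1/4, 1/2], so $D_z$ is Δ-sparse. In $D_z$, for $z'\ne z$,

$$f(x_z)=\tfrac38+\tfrac\alpha8,\qquad f(x_{z'})\le\tfrac38+\tfrac\alpha{16}.$$

The gap between these values is at least 1.25ε.

*Every valid answer contains $x_z$.* In the first construction, every other itemset has frequency at most $3/8+\alpha/16$. So the claim follows from C1 if K = 1, and from C2 if K ≥ 2. In the second construction, only $2^N-2<K$ itemsets have frequency above 1/4. So θ = 1/4, and C2 applies.

By C3 the estimates are off by at most ε/2. Hence $x_z$ has the largest estimate among the reported $x_{z'}$, and a valid answer identifies z.

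*Cost of any miner.* Each $D_z$ has KL divergence at most $\alpha^2/4$ from the dataset obtained with α = 0. If a miner has cost at most s on all $D_z$, Fano's inequality gives

$$\tfrac25\cdot\tfrac N{16}\le s\alpha^2/4+\ln2 .$$

So the miner has cost at least $cN/\epsilon^2$ on some $D_z$.

*Cost of the competitor.* Diakonikolas et al. [8] distinguish a known distribution on k points from all distributions at total variation distance at least η. Their test has error at most δ and uses $O((\sqrt{k\lambda}+\lambda)/\eta^2)$ samples.

Apply it to $D_z$ with η = ε/16 and error δ/2, merging all transactions outside the support into one point. If the test accepts, return the exact answer for $D_z$. Otherwise run ConfirmTopK with error δ/2.

The exact answer satisfies V1 and V2 for every dataset within distance ε/16 of $D_z$, because θ ≥ 1/4. So this procedure is a miner, and $OPT(D_z)\le C\sqrt{N\lambda}/\epsilon^2$. The ratio is at least $c\sqrt{N/\lambda}$, which proves part (a).

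### 6.2 The linear term

Let $N=\lfloor\Delta/2\rfloor$ and $K=2^N-1$. Here $u\ge c\Delta$, so part (a) already supplies the term $\sqrt{\Delta/\lambda}$.

Arrange 2N items in N pairs. Let z contain one *good* item from each pair, and call the other items *bad*. A transaction of $D_z$ is drawn as follows.

- With probability 1/2 it is empty.
- With probability 1/2 − 50ε it contains all 2N items.
- With probability 50ε it contains all of them except the bad item of a uniformly random pair. We say that this *reveals* the pair.

The K non-empty subsets of z have frequency θ = 1/2. An itemset with r bad items has frequency $1/2-50\epsilon r/N$. So C1 requires $r\le N/100$.

At most $2^{0.94N}<K$ subsets of the 2N items have size at most N/5. Hence the longest itemset of a valid answer has more than N/5 items.

*Cost of any miner.* Choose z uniformly, and stop the miner after $\lfloor N/(10^4\epsilon)\rfloor$ draws. By Markov's inequality, at most N/20 pairs are revealed with probability at least 9/10.

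In that event, an itemset with more than N/5 of these items meets at least N/20 unrevealed pairs. Given the transcript, the bad items of those pairs are independent and uniform. For large N, the longest reported itemset therefore has at most N/100 bad items with probability at most 1/10.

The miner thus succeeds with probability at most 1/5. So its cost is at least $cN/\epsilon$ on some $D_z$.

*Cost of the competitor.* Using $O(\lambda/\epsilon^2)$ draws, estimate the frequency of z and the fraction of non-empty transactions. Both estimates are within ε/16 of the truth with probability at least 1 − δ/2.

If both estimates are within ε/16 of 1/2, return the non-empty subsets of z, each with estimate 1/2. Otherwise run ConfirmTopK with error δ/2.

Whenever both true values are within ε/8 of 1/2, the first answer satisfies V1 and V2. So this is a miner, and $OPT(D_z)\le C\lambda/\epsilon^2$. The ratio is at least $c\epsilon N/\lambda$, which proves part (b). ∎

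## 7 Related Work

Toivonen [23] used the negative border to verify a result mined from a sample. Chakaravarthy et al. [3] bounded the sample size for a given threshold θ by $O((\Delta+\ln(1/(\theta\delta)))/(\epsilon^2\theta))$. Riondato and Upfal [20] gave bounds in terms of VC-dimension, including bounds for relative top-K approximation.

Progressive algorithms with guaranteed output appear in [18] and, using Rademacher averages, in [21]. To our knowledge, none of these methods has been compared with the best miner for each dataset.

The closest work is [19], which builds on the VISTA algorithm [17]. We take from it the problem, the competitive-factor, and the use of the negative border for top-K sampling. Its comparisons with the optimum are experimental. Our algorithm differs from ItopK, and we make no claim about ItopK's voting rule.

Instance optimality is due to Fagin, Lotem and Naor [9]. Dagum et al. [7] achieved it for relative estimation of a single mean, using a count-based stopping rule. Proposing an answer and then verifying it is also the strategy of Karnin [14].

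Instance-wise bounds for selecting the top k of independent bandit arms appear in [5, 22]. For top-K ranking from pairwise comparisons, Chen et al. [6] found the competitive ratio $\tilde\Theta(\sqrt n)$, which grows with the number of items.

Katz-Samuels et al. [15] used a gap-normalized Gaussian width, like our w, for linear bandits. Their width lower bound concerns the non-interactive maximum likelihood estimator, whereas Lemma 5 applies to every checker. Square-root relations between testing and estimation or Rademacher complexity appear in other settings in [2, 12].

Several techniques are borrowed. The truncated second moment in Lemma 3 is classical in sparse detection [11]. The soft-maximum interpolation in Lemma 4 follows Chatterjee [4]. Inequality (4) is of the kind used by Russo and Zou [10] to bound selection bias, and negative dependence of multinomial counts is standard [13].

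## 8 Conclusions

For relative top-K approximation on sparse datasets, one algorithm is within a factor $O(1+\sqrt{\Delta/\lambda}+\epsilon\Delta/\lambda)$ of the best miner for each dataset. For ε ≤ 1/100 and the worst K, this factor is optimal. When Δ is bounded, no prior knowledge of the dataset can save more than a constant factor, and the optimal sample size is Θ(Ψ(D)).

Our constants are large, so the results do not explain the factor of two observed in [19]. We have not treated θ > 1/2, and the term εv/λ is shown to be necessary only for the value of K in Theorem 3(b). It also remains open whether VC-dimension can replace Δ in the competitive-factor.

## References

[1] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press (2013).

[2] M. Bun, R. Desai, and R. Ferreira Pinto Jr. "Testing Distributions Against Bounded Distinguishers". arXiv:2607.15645 (2026).

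[3] V. Chakaravarthy, V. Pandit, and Y. Sabharwal. "Analysis of sampling techniques for association rule mining". In: ICDT (2009).

[4] S. Chatterjee. "An error bound in the Sudakov–Fernique inequality". arXiv preprint (2005).

[5] L. Chen, J. Li, and M. Qiao. "Nearly Instance Optimal Sample Complexity Bounds for Top-k Arm Selection". In: AISTATS (2017).

[6] X. Chen, S. Gopi, J. Mao, and J. Schneider. "Competitive analysis of the top-K ranking problem". In: SODA (2017).

[7] P. Dagum, R. Karp, M. Luby, and S. Ross. "An optimal algorithm for Monte Carlo estimation". In: SIAM Journal on Computing 29 (2000).

[8] I. Diakonikolas, T. Gouleakis, J. Peebles, and E. Price. "Optimal Identity Testing with High Probability". arXiv:1708.02728 (2017).

[9] R. Fagin, A. Lotem, and M. Naor. "Optimal aggregation algorithms for middleware". In: Journal of Computer and System Sciences 66 (2003).

[10] D. Russo and J. Zou. "Controlling bias in adaptive data analysis using information theory". In: AISTATS (2016).

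[11] Y. Ingster and I. Suslina. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer (2003).

[12] Z. Jia and Y. Polyanskiy. "Testing and estimation in orthosymmetric Gaussian sequence model". arXiv:2507.16734 (2025).

[13] K. Joag-Dev and F. Proschan. "Negative association of random variables with applications". In: Annals of Statistics 11 (1983).

[14] Z. Karnin. "Verification based solution for structured MAB problems". In: NIPS (2016).

[15] J. Katz-Samuels, L. Jain, Z. Karnin, and K. Jamieson. "An Empirical Process Approach to the Union Bound: Practical Algorithms for Combinatorial and Linear Bandits". In: NeurIPS (2020).

[16] T. Klein and E. Rio. "Concentration around the mean for maxima of empirical processes". In: Annals of Probability 33 (2005).

[17] J. B. Mudireddy. "VISTA: A View of Effective Sampling for Frequent Itemset Mining". M.E. project report, IISc (2011).

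[18] A. Pietracaprina, M. Riondato, E. Upfal, and F. Vandin. "Mining top-K frequent itemsets through progressive sampling". In: Data Mining and Knowledge Discovery 21 (2010).

[19] Santosh Ravi Kiran P. "Sampling for Top-K Frequent Itemsets". Report, Dept. of Computer Science and Automation, IISc.

[20] M. Riondato and E. Upfal. "Efficient Discovery of Association Rules and Frequent Itemsets through Sampling with Tight Performance Guarantees". In: ECML PKDD (2012). Full version: arXiv:1111.6937.

[21] M. Riondato and E. Upfal. "Mining frequent itemsets through progressive sampling with Rademacher averages". In: KDD (2015).

[22] M. Simchowitz, K. Jamieson, and B. Recht. "The Simulator: Understanding Adaptive Sampling in the Moderate-Confidence Regime". In: COLT (2017).

[23] H. Toivonen. "Sampling Large Databases for Association Rules". In: VLDB (1996).

[24] A. Zubkov and A. Serov. "A complete proof of universal inequalities for the distribution function of the binomial law". In: Theory of Probability and Its Applications 57 (2013).
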